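# The Limits of Equilibrium Refinement for Machines: Forward Induction in Zero-Sum Games Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine playing a two-player zero-sum game usually has many minimax strategies, which differ in what they collect from an opponent who errs. Trembling-hand refinements choose among them by treating a surprising move as an accident, and the standard ones are computable in polynomial time. The other classical principle, *forward induction*, treats the move as evidence about the opponent's plan. We prove, with no complexity assumption, that selecting a minimax strategy by this principle takes exponential time. On zero-sum trees with perfect recall and $N$ nodes, the problem is EXPTIME-hard and has deterministic time complexity $2^{\Theta(N)}$. One family of games, in which each player moves at most twice, gives the bound for iterated weak dominance in any order, for extensive-form rationalizability, and for a *one-sided* notion, introduced here, in which the machine is known to play minimax. Two rounds of reasoning are already NP-hard, and polynomially many are PSPACE-complete. The one-sided notion is NP-hard even in matrix games.

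## 1 Introduction

A minimax strategy secures the value of a zero-sum game, but it need not profit from bad play. Farina and Sandholm [9] asked how a flawless machine should choose among its minimax strategies when it faces an imperfect opponent, whom we call the human. Their one-sided quasi-perfect equilibrium (QPE) assumes that the human occasionally slips.

The following game shows another way to read a mistake. The human stays out or goes in, and after going in she secretly picks $l$ or $r$. The machine sees only that she went in, and picks $L$ or $R$. The entries are the machine's payoffs.

| | $L$ | $R$ |
|---|---|---|
| out | 0 | 0 |
| in, $l$ | 5 | −1 |
| in, $r$ | 1 | 3 |

The minimax strategies are those that play $L$ with probability at least $1/6$. One-sided QPE regards entry as a slip, expects optimal play afterwards, and mixes equally to earn 2. But the plan (in, $r$) loses whatever the machine does, whereas (in, $l$) is a sensible gamble for a human who expects $R$. A machine that looks for a reason behind the entry plays $L$, and earns 5 from that human without giving up its guarantee. This is *forward induction* [15, 21]. Kohlberg and Mertens [15] included its strategic-form version, iterated dominance, among their requirements for a theory of refinement.

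For the first reading, the computational picture in zero-sum games is favorable. Quasi-perfect [19], extensive-form perfect [8], normal-form proper [18, 24], and extensive-form proper equilibria [12] can all be found in polynomial time. Zhang et al. [24] separate a refinement from Nash equilibrium by an NP-hardness result, but in the larger class of polytope games.

Less is known about the second reading. Iterated dominance has been studied in matrix games [2, 16, 20] and in games on graphs [4]. Finding a weak saddle, a set-valued concept based on dominance, is NP-hard in zero-sum matrix games [3]. For game trees, Ganzfried [11] gives a polynomial-time procedure that removes dominated last actions. The closest earlier result is by Conitzer and Sandholm [6], who show that iterated dominance by pure strategies can run for exponentially many rounds in Bayesian games. That leaves room for a shortcut, especially in the zero-sum case, where a machine needs just one surviving solution of a small linear program.

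In this paper, we show that there is no shortcut. The cost of finding one minimax strategy that survives $r$ rounds of reasoning is as follows.

| Number of rounds | Complexity in zero-sum trees |
|---|---|
| $r=1$ | polynomial time (well known) |
| any fixed $r\ge 2$ | NP-hard |
| $r$ given in unary | PSPACE-complete |
| until nothing changes | EXPTIME-complete; time $2^{\Theta(N)}$ |

To our knowledge, this is the first unconditional superpolynomial separation between Nash equilibrium and one of its refinements in two-player zero-sum games.

The idea of simulating logical gates by eliminations goes back to Knuth, Papadimitriou, and Tsitsiklis [16]. We use the clause-versus-variable test of Fortnow, Rompel, and Sipser [10] to fit exponentially many gates into a tree of linear size. The new work is to do this with zero-sum payoffs, so that every surviving strategy reveals the outcome of the computation, whatever the order of elimination.

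## 2 Extensive-form games

A *game* is a two-player zero-sum tree with perfect recall. It is given explicitly, with $N$ nodes, rational payoffs, and positive rational chance probabilities. The machine $m$ maximizes the expected payoff $U$, and the human $h$ minimizes it. We write $-i$ for the opponent of Player $i$.

A pure strategy selects an action at each information set that its own earlier choices do not exclude. The sets $S_m,S_h$ of pure strategies have at most $2^N$ elements each. Algorithms represent a mixed strategy by its sequence-form vector [17], which has at most $N$ coordinates and determines all payoffs.

A pure strategy *allows* an information set $I$ of either player if it is consistent with the path to some node of $I$. If the opponent's strategy does not allow $I$, then the owner's choices at $I$ and its successors do not affect the payoff.

Let $v$ be the value of the game and $X^*$ the set of the machine's minimax strategies. In sequence form, $X^*$ is the projection of a polyhedron with $O(N)$ constraints, computable in polynomial time [17]. A strategy $t\in S_h$ is a best response to $x\in X^*$ exactly when $U(x,t)=v$.

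Hardness of search problems refers to polynomial-time Turing reductions. We call a search problem complete for a class if it is hard for the class and solvable within the corresponding resource bound.

## 3 Minimax strategies and forward induction

**3.1 Dominance.** Forward induction discards the plans that make no sense, and expects one of the remaining plans for as long as the observed play permits.

**Definition 1** (Dominance). *Let $T\subseteq S_{-i}$.*

- *A mixed strategy of Player $i$ weakly dominates another on $T$ if it is at least as good against every member of $T$ and strictly better against some member.*
- *A pure strategy $s$ is conditionally dominated on $T$ if the following holds for some information set $I$ of Player $i$ that is allowed by $s$ and by some member of $T$: a mixture of strategies that differ from $s$ only at $I$ and its successors is strictly better than $s$ against every member of $T$ that allows $I$.*

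We also admit the start of the game in the role of $I$, so strict dominance is a special case of conditional dominance. Conditional dominance in turn implies weak dominance.

**3.2 Reductions.** Elimination procedures are sensitive to order, so we treat all orders at once.

**Definition 2** (Reduction). *A reduction is a decreasing sequence of pairs $(R_m^r,R_h^r)$, starting from $(S_m,S_h)$, in which every member of $R_i^r\setminus R_i^{r+1}$ is weakly dominated on $R_{-i}^r$. Write $R_i=\bigcap_r R_i^r$. The reduction is complete if, for both players, no member of $R_i$ is conditionally dominated on $R_{-i}$.*

*Iterated admissibility* removes all weakly dominated strategies in every round. *Extensive-form rationalizability* [1, 21], which we take in its conditional-dominance form [23], removes all conditionally dominated strategies in every round. Both are complete reductions. So is any slower or hybrid version that is run to the end. Appendix A shows that requiring a weak dominator to use only surviving strategies would change nothing.

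A mixed strategy *survives* $r$ rounds if it has the same sequence-form vector as a distribution on $R_m^r$. It survives the reduction if this holds for $R_m$. Such minimax strategies exist, by the following standard fact (see Appendix A).

**Proposition 1.** *In every reduction, all sets $R_i^r$ are nonempty. Every equilibrium of the game restricted to $R_m^r\times R_h^r$ is an equilibrium of the whole game.*

## 4 One-sided forward induction

A reduction lets the human justify her plan by hoping that the machine will play an exploitable strategy. In the setting of [9], it is natural to deny her that hope. Suppose she knows that the machine plays minimax, and errs only in guessing which minimax strategy it uses. This leads to the following definition. Its test for the human is modeled on the inferior replies of Kohlberg and Mertens [15] and the relevant strategies of Govindan and Wilson [13].

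**Definition 3** (One-sided forward induction). *Let $X^0=X^*$ and $H^0=S_h$, and set*

$$
\begin{aligned}
X^{r+1}&=\{x\in X^r:\ \text{no member of }X^*\text{ weakly dominates }x\text{ on }H^r\},\\
H^{r+1}&=\{t\in H^r:\ t\text{ is a best response to some }x\in X^r\}.
\end{aligned}
$$

*A one-sided forward-induction strategy is a member of $\bigcap_r X^r$.*

The set $X^1$ consists of the undominated minimax strategies. In the example of Section 1, $H^1$ omits only (in, $r$), and $X^2=\{L\}$.

**Proposition 2.** *All sets $X^r$ and $H^r$ are nonempty, and they are constant from round $2|S_h|$ on.*

## 5 Computation of forward-induction strategies

Our main result says that expanding the tree into its normal form is optimal, up to the constant in the exponent.

**Theorem 1.** *Consider the problems of computing, for a given game,*

1. *a minimax strategy that survives iterated admissibility;*
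2. *a minimax strategy that survives extensive-form rationalizability;*
3. *a minimax strategy that survives some complete reduction, of the algorithm's choosing;*
4. *a one-sided forward-induction strategy.*

*Each can be solved in time $2^{O(N)}$ times a polynomial in the input length, and each is EXPTIME-hard. There is a constant $\delta>0$ such that no deterministic Turing machine solves any of them in time $O(2^{\delta N})$. The lower bounds hold on trees of depth six in which each player moves at most twice, chance moves are uniform, and payoffs are integers of magnitude $O(N)$.*

The rest of this section gives the construction and derives the lower bounds. The upper bounds are proved in Appendix A, and the intermediate statements in Appendix B.

**5.1 Alternating computation as a shrinking set.** Let $\Phi(c,e,d,z)$ be a CNF formula with nonempty clauses of at most three literals. Here $c,d\in\{0,1\}^n$, the variable $e$ is a single bit, and $z$ is auxiliary. Write $c\to_e d$ if $\Phi(c,e,d,z)$ holds for some $z$. Define

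$$
W^0=\{0,1\}^n,\qquad W^{j+1}=\{c:\ \text{for both }e\in\{0,1\}\text{ there is }d\in W^j\text{ with }c\to_e d\}.
$$

These sets decrease to a fixed point $W^*$. We index the first two coordinates by 0 and 1, and say that $c$ *has mark* $b\in\{0,1\}$ if $c_b=1$.

**Lemma 1.** *Fix alternating one-tape machines $M_1$ and $M_0$ that decide a language and its complement. Suppose that on input $w$ both use at most $s\ge|w|$ cells and halt on every branch within $D$ steps. Let $b^*=1$ if $w$ is in the language, and $b^*=0$ otherwise. In time polynomial in $s$, one can construct $\Phi$ with $O(s)$ variables and clauses such that:*

1. *if $c\to_e d$, then $d$ has no mark;*
2. *$W^*$ contains a string $c^*$ whose only mark is $b^*$;*
3. *no string in $W^{D+2}$ has mark $1-b^*$.*

**5.2 The game.** Let $\Phi$ have $k$ variables. For an assignment $y\in\{0,1\}^k$, write $y^c,y^e,y^d$ for its parts. A *constraint* is either a clause of $\Phi$ or a single variable, for which both values are permitted.

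A *table* $\tau$ chooses, separately for each constraint, a permitted assignment to the variables of that constraint. Write $\tau^c,\tau^e$ for the values it gives to $c,e$ in the single-variable constraints.

Let $J\ge k$ be the number of pairs consisting of a constraint and one of its variables. Let $\operatorname{err}(\tau,y)$ count the pairs on which $\tau$ disagrees with $y$. Thus $\operatorname{err}(\tau,y)=0$ exactly when $y$ satisfies $\Phi$ and $\tau$ is the table $\tau_y$ read off from $y$. Put $C=4J+3$, and let $\Delta$ denote Hamming distance.

The pure strategies are as follows.

- The human chooses a *mode*, one of out, I, II, flag 0, and flag 1, together with a string $y\in\{0,1\}^k$.
- The machine chooses a triple $(p,a,\gamma)$. Here $p\in\{0,1\}^k$, and $\gamma\in\{0,1\}$ is a *guess*. The *move* $a$ is a *bet* $e\in\{0,1\}$, a *table* $\tau$, or a *claim* $c\in\{0,1\}^n$.

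When the human does not stay out, the move $a$ receives the following *score* $g(a,t)$ against her strategy $t$.

| | $(\mathrm{I},y)$ | $(\mathrm{II},y)$ | $(\text{flag }b,y)$ |
|---|---|---|---|
| bet $e$ | $C$ | $C+2$ if $y^e=e$, else $C-2$ | $5$ |
| table $\tau$ | $C+1-4\operatorname{err}(\tau,y)$ | $4\Delta((\tau^c,\tau^e),(y^c,y^e))$ | $4$ |
| claim $c$ | $4\Delta(c,y^d)$ | $C+1-4\Delta(c,y^c)$ | $4(1-c_b)$ |

Every score is either 0 or at least 4, and the two entries of the form $4\Delta$ are at most $C-3$. We say that $t$ *escapes* $a$ if $g(a,t)=0$. There are exactly three ways to escape:

- $(\mathrm I,y)$ escapes the claim $y^d$;
- $(\mathrm{II},y)$ escapes the tables with $(\tau^c,\tau^e)=(y^c,y^e)$;
- $(\text{flag }b,y)$ escapes the claims with mark $b$.

Let $\pi(p,y)=\frac1k\sum_j(-1)^{p_j+y_j}\in[-1,1]$ be the average payoff of $k$ games of matching pennies. The machine's payoff is

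$$
U=\begin{cases}
\pi(p,y)&\text{in mode out},\\
g(a,t)+3\pi(p,y)&\text{in modes I and II},\\
C\,\big(g(a,t)+3\pi(p,y)+\mathbf 1[\gamma=b]\big)&\text{in mode flag }b.
\end{cases}\tag{1}
$$

We now realize (1) by a small tree. The human picks her mode. Chance then picks uniformly among the one, two, or three terms of (1) for that mode.

- *Pennies.* Chance picks $j$. The human is asked for $y_j$ and the machine for $p_j$.
- *Score.* At a single information set $I_{\rm score}$, the machine picks bet 0, bet 1, "table", or "claim". If the relevant score counts disagreements among $M\le J$ comparisons, chance picks one comparison. The human is asked for her bit, the machine is asked for its table entry or claim bit, and a disagreement is weighted by $M$. Each remaining score needs at most one question, namely $y^e$ or $c_b$.
- *Guess.* At a single information set $I_{\rm guess}$, the machine picks $\gamma$.

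Each player observes only their own earlier choice and the question put to them. In particular, the human has one information set for each mode and index $j$. The payoff at a leaf is the selected term of (1), evaluated as above, multiplied by the number of terms.

This tree has perfect recall, depth six, and $\Theta(J)$ nodes. Its payoffs are integers of magnitude at most $15C$. A human strategy allows $I_{\rm score}$ exactly when its mode is not out. It allows $I_{\rm guess}$ exactly when its mode is a flag.

**5.3 What survives.** Going in is worthwhile for the human only if she escapes *some* surviving move. A claim $c$ is worthwhile for the machine only if mode-II plans with $y^c=c$ survive for *both* values of $y^e$, because otherwise a bet does better. These are the two quantifiers in the definition of $W^{j+1}$.

Let $B_h$ consist of:

- all strategies with mode out or flag $b^*$;
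- all $(\mathrm I,y)$ such that $y$ satisfies $\Phi$ and $y^d\in W^*$;
- all $(\mathrm{II},y)$ such that $y^c\to_{y^e}d$ for some $d\in W^*$.

Call a move *good* if it is a bet, a table $\tau_y$ with $(\mathrm I,y)\in B_h$, or a claim in $W^*$. Let $B_m$ consist of all triples $(p,a,b^*)$ with $a$ good. The next lemma shows that these strategies justify one another.

**Lemma 2.**

1. *Every good move $a$ is the unique maximizer of $g(\cdot,\beta_a)$ for some distribution $\beta_a$ on the members of $B_h$ with mode I or II.*
2. *Every member of $B_h$ whose mode is not out escapes a good move.*
3. *For both players, every member of $B_i$ is the unique best response to some distribution on $B_{-i}$.*

In the other direction, the wrong flag cannot last.

**Lemma 3.** *Let $A^0\supseteq A^1\supseteq\cdots$ be sets of moves, and let $T^0\supseteq T^1\supseteq\cdots$ be sets of human strategies whose mode is not out. Suppose that for every $r$:*

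1. *every member of $T^{r+1}$ escapes a move in $A^r$;*
2. *if $T^r\neq\emptyset$, then there are no move $a\in A^{r+1}$ and bet $a'$ with $g(a,t)<g(a',t)$ for all $t\in T^r$.*

*Then $T^{4D+9}$ contains no strategy with flag $1-b^*$.*

A machine that is asked to guess must therefore conclude that the flag is $b^*$.

**Proposition 3.**

1. *In every complete reduction, $R_h$ contains the strategies with flag $b^*$ and none with flag $1-b^*$, and every member of $R_m$ guesses $b^*$.*
2. *Under iterated admissibility and extensive-form rationalizability, every member of $R_m^{4D+10}$ guesses $b^*$.*
3. *Every member of $X^{4D+10}$ guesses $b^*$ with probability one.*

**5.4 The lower bounds.** Chandra, Kozen, and Stockmeyer [5] proved that alternating linear space equals $\mathrm{DTIME}(2^{O(|w|)})$. This class is closed under complement, and a step counter makes every branch halt within linear space. So for each language in the class, Lemma 1 and Section 5.2 give a polynomial-time map from nonempty inputs $w$ to games with at most $\kappa|w|$ nodes, where $\kappa$ depends only on the language.

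By Proposition 3, a solution to any of the four problems reveals $b^*$ at $I_{\rm guess}$. By padding, the class contains EXPTIME-complete languages, so all four problems are EXPTIME-hard.

The time hierarchy theorem [14] supplies a language in $\mathrm{DTIME}(2^{3|w|})\setminus\mathrm{DTIME}(2^{|w|})$. Take its constant $\kappa$ and put $\delta=1/(2\kappa)$. An algorithm with running time $O(2^{\delta N})$ would decide that language in time $O(2^{|w|})$, a contradiction. This proves the lower bounds of Theorem 1.

The guess is worth a constant fraction of the payoff range, so the difficulty is not one of numerical precision.

**Corollary 1.** *Scale payoffs to $[-1,1]$. The lower bounds of Theorem 1 also apply to finding any machine strategy $x$, minimax or not, with the following property for some complete reduction: no strategy is at least as good as $x$ against all of $R_h$ and better by at least $1/30$ against one of its members.*

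Indeed, divide the payoffs by $15C$, and suppose that $x$ guesses wrongly with probability at least $1/2$. Correcting the guess gains at least $1/30$ against flag $b^*$ and changes nothing against the rest of $R_h$. So the likelier guess of any solution is $b^*$.

Nor does the result for reductions depend on ties between leaves. The proof of Proposition 3(1) uses only the tree structure and finitely many strict payoff inequalities. It therefore holds on an open set of zero-sum payoffs for the same tree.

## 6 Bounded reasoning and matrix games

**6.1 A word of caution: Stopping early does not restore tractability.** One might credit the human with only a few steps of reasoning. The first step costs two linear programs, but the second is already hard (see Appendix C).

**Theorem 2.** *Consider computing a minimax strategy that survives $r$ rounds of iterated admissibility, a minimax strategy that survives $r$ rounds of extensive-form rationalizability, or a member of $X^r$. Each problem is solvable in polynomial time for $r=1$, NP-hard for every fixed $r\ge2$, and PSPACE-complete when $r$ is given in unary.*

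**6.2 A second word of caution: One-sidedness can make matters worse.** For trembling-hand refinements, assuming a flawless machine simplifies the computation [9]. For forward induction it can have the opposite effect. In matrix games, iterated admissibility needs only polynomially many linear programs [6]. The one-sided notion is hard even there (see Appendix D).

**Theorem 3.** *In zero-sum matrix games, computing a member of $X^3$ is NP-hard. A one-sided forward-induction strategy of such a game can be computed in polynomial time with an NP oracle.*

## 7 Conclusions, discussion, and future research

The two classical readings of an unexpected move have very different costs in zero-sum trees. Treating it as a tremble takes polynomial time, while finding its most rational explanation takes time $2^{\Theta(N)}$.

The bound also constrains refinements that have not yet been proposed. Suppose that a rule selects a minimax strategy in every zero-sum normal form, and that its answer is unchanged when all weakly dominated strategies are deleted. Then its answer survives iterated admissibility, so the rule cannot be evaluated on trees in time $2^{o(N)}$.

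These are worst-case results. They do not say which reading earns more against real people, and the opening example shows that either can do better. Our games also use hidden actions. It remains open whether the bounds hold in games with the information structure of hold'em poker, where private information is dealt at the start and all actions are public.

## A Existence and exponential-time algorithms

We use a familiar lexicographic argument. Let $T^0\supseteq\dots\supseteq T^r$ be nonempty subsets of $S_{-i}$. Let $\mu^j$ be uniform on $T^j$, and let $\beta$ be a distribution on $T^r$. Let $Z$ be a nonempty polytope of mixed strategies of Player $i$.

**Observation.** *If $\sigma\in Z$ is lexicographically best against $(\beta,\mu^r,\dots,\mu^0)$, then no member of $Z$ weakly dominates $\sigma$ on any $T^j$.*

Indeed, a dominator would be at least as good against $\beta,\mu^r,\dots,\mu^{j+1}$, and strictly better against $\mu^j$.

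*Proof of Proposition 1.* Suppose that the sets are nonempty through round $r$. Apply the observation with $T^j=R_{-i}^j$ and with $Z$ the set of all mixed strategies. We may take $\sigma$ pure. It is not removed in the first $r+1$ rounds, so $R_i^{r+1}\neq\emptyset$. It is also a best response to $\beta$ in the whole game. Thus every distribution on $R_{-i}^r$ has an unrestricted best response in $R_i^r$, which gives the second assertion. □

The observation also justifies the remark after Definition 2. Given a weak dominator on $R_{-i}^r$, let $Z$ consist of the strategies at least as good as it on $R_{-i}^r$. Any strategy that dominates the resulting $\sigma$ on some $R_{-i}^j$ with $j\le r$ would belong to $Z$, so none exists. Hence $\sigma$ is a dominator that gives no weight to removed strategies.

*Proof of Proposition 2.* If $H^0,\dots,H^r$ are nonempty, the observation with $Z=X^*$ gives a member of $X^{r+1}$. Each pure strategy in the support of a human minimax strategy is a best response to all of $X^*$. So $H^{r+1}$ is nonempty whenever $X^r$ is.

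Since $H^r$ shrinks fewer than $|S_h|$ times, we have $H^r=H^{r+1}=H^{r+2}$ for some $r\le 2|S_h|-2$. Then $X^{r+2}=X^{r+1}$, and $(X^{r+1},H^{r+1})$ is a fixed point. □

*Proof of the upper bounds in Theorem 1.* For problems 1 and 2, list all pure strategies. There are $2^{O(N)}$ rounds, each with $2^{O(N)}$ dominance tests. Each test is a linear program with $2^{O(N)}$ variables and constraints. Then solve the restricted game and apply Proposition 1. This also solves problem 3.

For problem 4, work in sequence form. Write $x\in X^r$ as a convex combination, with positive weights, of vertices of $X^*$. Each of these vertices lies in $X^r$, since replacing one by a dominator would produce a dominator of $x$. Moreover, $U(x,t)=v$ forces the same equality at each of these vertices. So it suffices to run Definition 3 on a finite subset of $X^*$ that contains all vertices, while still testing dominance against all of $X^*$.

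The preimage of a vertex in the polyhedron of Section 2 is a face. We therefore get such a subset, of size $2^{O(N)}$, by making each subset of the inequalities tight, picking a feasible point if there is one, and projecting. Dominance tests are again linear programs, and Proposition 2 bounds the number of rounds. □

## B Analysis of the construction

*Proof of Lemma 1.* We may assume that the two machines have disjoint states and that every nonhalting configuration has two successors, possibly equal. A string consists of two mark bits followed by $O(s)$ bits that encode a configuration cell by cell. Define $c\to_e d$ in the following cases only, always with $d$ unmarked.

- The string $c$ is an unmarked existential configuration, and $d$ is either successor.
- The string $c$ is an unmarked universal configuration, and $d$ is its successor number $e$.
- The string $c$ is an unmarked accepting halting configuration, and $d=c$.
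- The string $c$ has mark $b$ and is zero elsewhere, and $d$ is the initial configuration of $M_b$ on $w$.

Each cell of a successor depends on three cells of the current configuration, so this relation has a circuit of size $O(s)$. Introducing one auxiliary variable per gate gives $\Phi$. Property 1 is immediate.

Let $c^*$ have mark $b^*$ and be zero elsewhere. Consider the set consisting of $c^*$ and the reachable configurations from which $M_{b^*}$ accepts. Each member has a $\to_e$ successor in the set for both $e$. So the set lies in every $W^j$, which gives property 2.

By induction on $j$, a rejected configuration whose computation tree has height at most $j$ is not in $W^{j+1}$. Thus the initial configuration of $M_{1-b^*}$ is not in $W^{D+1}$. It is the only possible successor of a string with mark $1-b^*$, which gives property 3. □

*Proof of Lemma 2.* (1) There are three cases.

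- For bet $e$, use a strategy $(\mathrm{II},y)$ with $y^c=c^*$ and $y^e=e$. This bet scores $C+2$, and every other move scores at most $C+1$.
- For a good table $\tau_y$, use $(\mathrm I,y)$. This table scores $C+1$, the bets score $C$, and every other move scores at most $C-3$.
- For a claim $c\in W^*$, mix equally two mode-II strategies with $y^c=c$, one for each value of $y^e$. This claim scores $C+1$, the bets score $C$ on average, and every other move scores at most $C-3$.

The mode-II strategies used here belong to $B_h$ because $W^*$ is a fixed point.

(2) A strategy $(\mathrm I,y)\in B_h$ escapes the good claim $y^d$, which is unmarked by Lemma 1(1). For $(\mathrm{II},y)\in B_h$, there is a strategy $(\mathrm I,y')\in B_h$ with the same $c$ and $e$ parts, and $(\mathrm{II},y)$ escapes the good table $\tau_{y'}$. Strategies with flag $b^*$ escape the good claim $c^*$.

(3) Let $t\in B_h$ have string $y$, and let $p$ be the complement of $y$. Then $\pi(p,\cdot)$ has its unique minimum, $-1$, at $y$. Let $a$ be bet 0 if the mode of $t$ is out, and otherwise the move found in (2).

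Against $(p,a,b^*)\in B_m$, mode out gives $U\ge-1$. Any strategy of another mode that fails to escape $a$ gives $U\ge1$. There are again three cases.

- If $t$ has mode out, it gives $-1$. Nothing escapes a bet, and every other string in mode out gives more than $-1$.
- If $t$ has mode I or II, it gives $-3$. Only strategies of the same mode escape $a$, and those with a different string give more than $-3$.
- If $t$ has flag $b^*$, it gives $-2C<-3$. Other strings with that flag give more. The other flag does not escape $c^*$, and the remaining modes give at least $-3$.

So $t$ is the unique best response.

Now let $(p,a,b^*)\in B_m$. Give weight 1 to $(\text{out},p)$, weight $\eta$ to $\beta_a$, and weight $\eta^2$ to a strategy with flag $b^*$. By (1), the unnormalized payoff of $(p',a',\gamma)$ is $f_1(p')+f_2(a')+f_3(\gamma)$, where

$$
f_1(p')=\pi(p',p)+O(\eta),\qquad f_2(a')=\eta\, g(a',\beta_a)+O(\eta^2),\qquad f_3(\gamma)=\eta^2C\,\mathbf 1[\gamma=b^*].
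$$

For small $\eta>0$, the unique maximizers are $p$, $a$, and $b^*$. □

*Proof of Lemma 3.* We may assume that $T^{4D+9}\ne\emptyset$, so that all earlier sets $T^r$ are nonempty. We show by induction on $j\le D+2$ that every claim in $A^{4j}$ belongs to $W^j$. This is trivial for $j=0$. For the step, put $r=4j$, take a claim $c\in A^{r+4}$, and fix $e\in\{0,1\}$.

The claim $c$ scores strictly less than bet $1-e$ against:

- every flag strategy, where it scores at most $4<5$;
- every mode-I strategy, where it scores at most $C-3<C$;
- every mode-II strategy with $y^c\ne c$, where it scores at most $C-3<C-2$;
- every mode-II strategy with $(y^c,y^e)=(c,1-e)$, where it scores $C+1<C+2$.

By hypothesis 2, $T^{r+3}$ must contain a mode-II strategy with $(y^c,y^e)=(c,e)$. By hypothesis 1, $A^{r+2}$ then contains a table $\tau$ with $(\tau^c,\tau^e)=(c,e)$.

This table scores strictly less than bet 0 against every flag strategy, every mode-II strategy, and every $(\mathrm I,y)$ with $\operatorname{err}(\tau,y)\ge1$. By hypothesis 2, $T^{r+1}$ contains some $(\mathrm I,y)$ with $\operatorname{err}(\tau,y)=0$. So $y$ satisfies $\Phi$, and $c\to_e y^d$. By hypothesis 1, the claim $y^d$ is in $A^r$, and hence in $W^j$. Since $e$ was arbitrary, $c\in W^{j+1}$.

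Finally, a strategy in $T^{4D+9}$ with flag $b$ escapes a claim in $A^{4D+8}$. That claim has mark $b$ and lies in $W^{D+2}$. By Lemma 1(3), $b=b^*$. □

*Proof of Proposition 3.* We start with reductions. Suppose that $B_{-i}\subseteq R^r_{-i}$, and let $s\in B_i$. A strategy that weakly dominates $s$ on $R^r_{-i}$ would be a second best response to the distribution in Lemma 2(3). So by induction, no reduction ever removes a member of $B_m$ or $B_h$.

We need three instances of conditional dominance.

(a) Let $t$ have string $y$ and a mode other than out, and suppose it escapes no move used by a surviving machine strategy. Against every such strategy it gives $U\ge4+3\pi>\pi$. So $(\text{out},y)$ strictly dominates $t$.

(b) Suppose a move scores strictly less than some fixed bet against all surviving human strategies whose mode is not out. Such strategies exist, since $B_h$ survives. Then every machine strategy using that move is conditionally dominated at $I_{\rm score}$.

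(c) Suppose no strategy with flag $1-b^*$ survives. Since flag $b^*$ survives, every machine strategy that guesses $1-b^*$ is conditionally dominated at $I_{\rm guess}$.

For part 1, take constant sequences in Lemma 3: let $A^r$ be the moves used in $R_m$, and $T^r$ the members of $R_h$ whose mode is not out. Completeness, with (a) and (b), gives the two hypotheses. So flag $1-b^*$ is absent from $R_h$, and (c) finishes the proof.

For part 2, define $A^r$ and $T^r$ in the same way from $R_m^r$ and $R_h^r$. Both procedures remove every conditionally dominated strategy in every round, so (a) and (b) again give the hypotheses. The wrong flag is absent from $R_h^{4D+9}$, and (c) applies in the next round.

For part 3, we first identify $X^*$. By staying out, the human can hold a mixed strategy to

$$-\frac1k\sum_j\big|\mathbb E(-1)^{p_j}\big|\le0.$$

If every $p_j$ is unbiased, the pennies terms vanish in expectation and all payoffs are nonnegative. Hence $v=0$, and $X^*$ consists of the strategies in which every $p_j$ is unbiased. In particular, changing moves or guesses preserves the minimax property.

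Let $A^r$ be the set of moves used with positive probability by some member of $X^r$. Let $T^r$ be the members of $H^r$ whose mode is not out. We check the hypotheses of Lemma 3.

- If $t\in T^{r+1}$, then $U(x,t)=0$ for some $x\in X^r$. So $t$ escapes every move that $x$ uses.
- Suppose that $T^r\neq\emptyset$ and that $x\in X^{r+1}$ uses a move scoring strictly less than some bet throughout $T^r$. Replacing that move by the bet gives a minimax strategy that weakly dominates $x$ on $H^r$, a contradiction.

So there is a first round $\rho\le4D+9$ in which $H^\rho$ contains no strategy with flag $1-b^*$.

It remains to see that the correct flag is still present in that round. For a good move $a$, let $x_a$ play a uniform $p$, the move $a$, and the *wrong* guess $1-b^*$. We claim that for all $r\le\rho$, we have $B_h\subseteq H^r$ and $x_a\in X^r$ for every good $a$. This holds for $r=0$. Assume it for some $r<\rho$.

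By Lemma 2(2), each member of $B_h$ gives payoff 0 against some $x_a$, so $B_h\subseteq H^{r+1}$. Since $r<\rho$, the set $H^r$ contains a strategy $t'$ with flag $1-b^*$. Against $(1-\eta)\beta_a+\eta t'$ with small $\eta>0$, the move $a$ and the guess $1-b^*$ are uniquely optimal. A minimax strategy that is at least as good as $x_a$ on $H^r$ must therefore use both with probability one. It then has the same payoffs as $x_a$, and does not dominate it. Hence $x_a\in X^{r+1}$, proving the claim.

Thus $H^\rho$ contains flag $b^*$ and not the other flag. If a minimax strategy guesses $1-b^*$ with positive probability, correcting its guess weakly dominates it on $H^\rho$. So every member of $X^{\rho+1}\supseteq X^{4D+10}$ guesses $b^*$ with probability one. □

## C Proof of Theorem 2

*One round.* Over $X^*$, maximize the payoff against the human strategy that mixes uniformly at every information set. That strategy is equivalent to a distribution with full support on $S_h$. Any strategy that dominates a minimax strategy on $S_h$ is itself minimax, so the maximizer is undominated. It lies in $X^1$, and every pure strategy it uses survives the first round of every reduction.

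*Two or more rounds.* A *selector* takes two 3CNF formulas $\varphi_0,\varphi_1$ and returns an index, which must name the satisfiable formula whenever exactly one is satisfiable. Computing a selector is NP-hard [22]. Indeed, one can fix the variables of a formula one at a time, letting the selector choose which of the two unit clauses to add. This preserves satisfiability, so it suffices to check the final assignment.

Given $\varphi_0,\varphi_1$ on $k$ variables, give the human the modes out, flag 0, and flag 1, each with a string $y$. The machine chooses $p$, a table $\tau_b$ for each $\varphi_b$, and a guess $\gamma$. The payoff is $\pi(p,y)$ in mode out. In mode flag $b$ it is

$$4\operatorname{err}(\tau_b,y)+3\pi(p,y)+\mathbf 1[\gamma=b].$$

As before, this game has a tree of polynomial size and value 0. Suppose that $y$ satisfies $\varphi_b$ and that $\varphi_{1-b}$ is unsatisfiable.

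Every strategy with flag $1-b$ is strictly dominated by staying out with the same string, so all three procedures remove it in round one.

Now let the machine use $\tau_b=\tau_y$ and guess $1-b$. If $p$ is the complement of $y$, then $(\text{flag }b,y)$ is the unique best response, with payoff $-3$. If $p$ is uniform, the machine's strategy is minimax and $(\text{flag }b,y)$ is a best response, with payoff 0. So this human strategy survives round one of all three procedures.

Round two then removes every machine strategy that guesses $1-b$ with positive probability. Hence the likelier guess of a solution is a selector, for every $r\ge2$.

*Unary $r$: hardness.* Alternating polynomial time equals PSPACE [5]. For a language in PSPACE, Lemma 1 therefore applies with $s$ and $D$ polynomial. Take $r=4D+10$ and use parts 2 and 3 of Proposition 3.

*Unary $r$: membership.* In sequence form, each dominance test is a linear program with $O(N)$ variables and coefficients of polynomial length. So a dominator, if one exists, can be taken of polynomial length, however many constraints there are. By Appendix A, the one-sided procedure needs only the vertices of $X^*$, which also have polynomial length.

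Membership in round $j+1$ can thus be decided by enumerating candidate vectors and pure strategies of polynomial length, with recursive calls to membership in round $j$. The recursion has depth $r$ and uses polynomial space.

For the one-sided procedure, enumerate candidate vectors until a member of $X^r$ is found. For the other two, Proposition 1 and Carathéodory's theorem give a minimax strategy that mixes at most $N+1$ survivors. Enumerate such tuples and test each by linear programming. □

## D Proof of Theorem 3

*Upper bound.* There are polynomially many rounds, by Proposition 2. Given $H^0,\dots,H^r$, a column $t\in H^r$ lies in $H^{r+1}$ exactly when some vertex $x$ of $X^*$ satisfies $U(x,t)=v$ and passes the dominance tests on $H^0,\dots,H^{r-1}$. This is an NP query. Once all sets $H^r$ are known, the lexicographic optimization of Appendix A gives a solution.

*Lower bound.* We build a selector, using literal and clause strategies in the style of [7]. Let $\varphi_0,\varphi_1$ have nonempty clauses and disjoint variable sets $V_0,V_1$, with $k$ variables in total.

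The rows form $k+1$ blocks. Variable $j$ has a block with rows $j^+,j^-,j^\circ$, the first two being its literals. The last block has rows $\gamma_0,\gamma_1$. For a mixed strategy $x$, put $z=(k+1)x$. The columns have the following payoffs, which are affine in $x$ and so define a matrix:

- for each block, its total $z$-weight minus 1;
- for each literal $\lambda$ of a variable $j$, the quantity $q_\lambda=z(\lambda)+z(j^\circ)/2$;
- for each clause $Q$, the quantity $\sum_{\lambda\in Q}q_\lambda-1/2$;
- for each $b\in\{0,1\}$, the flag payoff $f_b=z(\gamma_b)+\sum_{j\in V_b}z(j^\circ)$.

The block payoffs sum to zero. Putting weight 1 on $\gamma_0$ and on every $j^\circ$ makes all payoffs nonnegative. So the value is 0, and every minimax strategy gives each block weight 1.

We claim that flag $b$ belongs to $H^2$ exactly when $\varphi_b$ is satisfiable.

No member of $X^1$ uses both $j^+$ and $j^-$, because shifting equal weight from each to $j^\circ$ raises one flag payoff and changes nothing else. Suppose flag $b$ is a best response to $x\in X^1$. Then $f_b=0$, so $x$ uses no $j^\circ$ with $j\in V_b$. It therefore puts weight 1 on a single literal of each variable in $V_b$. The clause payoffs are nonnegative, so these literals satisfy $\varphi_b$.

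Conversely, take a satisfying assignment of $\varphi_b$. Put weight 1 on each of its true literals, on each $j^\circ$ with $j\in V_{1-b}$, and on $\gamma_{1-b}$. The resulting $x$ is minimax and has $f_b=0$. A minimax strategy at least as good as $x$ on all columns must have $q_\lambda\ge1$ for each true literal, and $f_{1-b}\ge1+|V_{1-b}|$. These conditions force it to equal $x$. So $x\in X^1$, and flag $b$ is in $H^2$.

Finally, suppose that only $\varphi_b$ is satisfiable. Shifting weight from $\gamma_{1-b}$ to $\gamma_b$ preserves the minimax property, raises $f_b$, and changes no other payoff on $H^2$. So no member of $X^3$ uses $\gamma_{1-b}$, and the heavier row of the last block is a selector. □
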